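# Nearly Logarithmic Space for Nested Averages, Approximate Minimax, and Partial Semidefinite Coloring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahajan and Ramesh derandomized semidefinite rounding by collapsing a long sequence of nested integrals. When memory is the scarce resource, the same obstacle reappears in solving the relaxation. Iterative solvers nest about $\log n$ averages over polynomially many terms, and direct evaluation takes space of order $\log^2 n$.

We show that $O(\log n)$ nested conditional expectations over a set of polynomial size can be evaluated to inverse polynomial accuracy in deterministic space $O(\log n\,(\log\log n)^2)$. Between expectations we allow bounded pointwise maps with polylogarithmic Lipschitz constant, and adaptive reweighting of the measure by bounded factors. For every fixed $\epsilon>0$, we obtain the same space bound for three problems: finding $\epsilon$-optimal strategies in a matrix game with entries in $[-1,1]$; satisfying a feasible system of bounds on the inner products of $n$ unit vectors to within $\epsilon$, outside a set of $\epsilon n$ vectors; and coloring all but $\epsilon n$ vertices of a 3-colorable graph with $O(n^{1/4+\epsilon})$ colors. The running times are quasi-polynomial.

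**Key words.** derandomization, space complexity, semidefinite programming, zero-sum games, graph coloring

**AMS subject classifications.** 68Q25, 68W25, 90C22

## 1. Introduction.

Approximation by semidefinite programming began with the Max-Cut algorithm of Goemans and Williamson [12], which solves a relaxation and rounds the resulting vectors at random. Karger, Motwani, and Sudan [16] used the method to color 3-colorable graphs with $\tilde O(n^{1/4})$ colors.

Mahajan and Ramesh [18] showed that the rounding needs no randomness. Their obstacle was a sequence of $n$ nested integrals, which they reduced to constant depth by spherical symmetry. They asked for a general theorem and for a more efficient scheme. Engebretsen, Indyk, and O'Donnell [7] and Sivakumar [24] gave faster and more general polynomial time methods. Giliberti and Harris [11] studied parallel rounding.

This work leaves the relaxation to a separate solver, which is harmless if the goal is polynomial time. In small space the solver is the main difficulty, as Biswas and Raman [5] note. Multiplicative weights solvers [4, 8] run for $\Theta(\log n)$ iterations. Each takes averages under a distribution determined by the earlier iterations, and each level of this nesting costs $\log n$ bits.

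Even the diagonal case, that of a matrix game, shows the problem. The sparse strategies of Althöfer [3] and Lipton and Young [17] give constant additive error in space $O(\log^2 n)$. Parallel solvers for positive semidefinite programs [2, 14] give polylogarithmic space. We know of no published bound below $\log^2 n$, either for games or for the coloring relaxation.

**Our contribution.** We prove a general theorem that removes nearly all of the cost of nesting (Theorem 3.1). Suppose a computation has $T$ steps, each consisting of a bounded $\Lambda$-Lipschitz pointwise map, a conditional expectation, and possibly a reweighting by a bounded factor. On inputs of length $2^s$, it can be evaluated to within $2^{-s}$ in deterministic space $\tilde O(s+T\log\Lambda)$. Direct evaluation needs about $sT$.

For each fixed $\epsilon>0$, the following can then be done in deterministic space $O(\log n\,(\log\log n)^2)$.

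1. Find $\epsilon$-optimal strategies in a matrix game with entries in $[-1,1]$ (Corollary 3.2).
2. Given a feasible system of bounds on pairwise inner products of $n$ unit vectors, satisfy to within $\epsilon$ every bound that avoids some set of $\epsilon n$ vectors (Theorem 7.1). There is no restriction on degrees.
3. Properly color all but $\epsilon n$ vertices of a 3-colorable graph with $O(n^{1/4+\epsilon})$ colors (Theorem 8.1).

Thus both halves of the Karger–Motwani–Sudan algorithm run deterministically in nearly logarithmic space, at the price of the exceptional set and a factor $n^\epsilon$. Our only bound on running time is exponential in the space. We do not treat arbitrary semidefinite programs.

The proof uses three known tools: Reingold's maintenance of expanders through rotation maps [21, 22], Richardson iteration for error reduction in small space [1], and the tree evaluation procedure of Cook and Mertz [6]. These do not by themselves handle a measure that depends on the values being computed. The new step is to let the measure and its expanders converge together with those values.

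Section 2 defines the computations we treat, and section 3 outlines the scheme. Sections 4–6 prove the main theorem. Sections 7 and 8 treat the semidefinite program and its rounding.

## 2. The averaging paradigm.

Algorithms have a read-only input and a write-only output. We use the standard fact that a constant number of them can be composed by adding their space bounds, when these are at least logarithmic in the intermediate lengths.

*Notation.* Let $\mu$ be a positive measure on a finite set $\Omega$, and let $\mathcal P$ be a partition of $\Omega$. Then $\mathbf E_\mu[g\mid\mathcal P]$ is the function whose value at $\omega$ is the $\mu$-average of $g$ over the cell containing $\omega$. To *clip* a number is to replace it by the nearest point of a stated interval.

**DEFINITION 2.1.** *An averaging program of length $T$ and Lipschitz bound $\Lambda$ starts with the counting measure $\mu_0$ on $\Omega$. For $k=1,\dots,T$ it forms*

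$$f_k=\mathbf E_{\mu_{k-1}}\big[\Phi_k(\omega,f_{j_1}(\omega),\dots,f_{j_c}(\omega))\mid\mathcal P_k\big],$$

*and sets either $\mu_k=\mu_{k-1}$ or $\mu_k=(1+f_k/3)\mu_{k-1}$. The indices $j_1,\dots,j_c$ are less than $k$, and $c$ is at most a fixed constant. Each $\Phi_k(\omega,\cdot)$ maps $[-1,1]^c$ into $[-1,1]$ and is $\Lambda$-Lipschitz in each argument.*

The input, of length at most $2^s$, lists $\Omega$, the partitions, the indices, and the steps that reweight. It also contains data from which $\Phi_k$ can be evaluated at $w$-bit arguments, to within $2^{-w}$, in space $O(s+w)$. In our applications $\Phi_k$ is a fixed rational expression, with clipping, in its arguments and in tables indexed by $\omega$. The partition into singletons gives a purely pointwise step.

**The multiplicative weights algorithm.** Let $A$ be an $n_1\times n_2$ matrix with entries in $[-1,1]$, and let $\eta\le1/8$. The algorithm of Freund and Schapire [8] starts from uniform distributions $x_0,y_0$. In iteration $t$ it multiplies the weight of row $i$ by $1+\eta(Ay_t)_i$ and that of column $j$ by $1-\eta(x_t^{\top}A)_j$. Comparing the weight of one row with the total weight gives

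$$\eta\sum_{t<T}(Ay_t)_i-\eta^2T\le\ln n_1+\eta\sum_{t<T}x_t^{\top}Ay_t.$$

With the corresponding inequality for columns, the time averages satisfy

$$\max_i(A\bar y)_i-\min_j(\bar x^{\top}A)_j\le2\eta+\frac{\ln(n_1n_2)}{\eta T}.\tag{2.1}$$

This is an averaging program on the set of pairs $(i,j)$, with measure proportional to $x_t\otimes y_t$. Conditioning $A$ on the row gives $a=Ay_t$, and conditioning on the column gives $b=x_t^{\top}A$. A third step reweights using $f=3((1+\eta a)(1-\eta b)-1)\in[-1,1]$.

## 3. The derandomization scheme.

**THEOREM 3.1.** *Let an averaging program of length $T$ and Lipschitz bound $\Lambda\ge2$ be given by an input of length at most $2^s$, with $s\ge2$. Put $R=s+T\log(\Lambda sT)$. Every $f_k(\omega)$ can be computed deterministically, to within $2^{-s}$, in space $O(R\log R)$.*

**COROLLARY 3.2.** *Let a rational matrix with entries in $[-1,1]$ be given by an input of length $n$, and let $0<\epsilon<1/2$. Strategies with duality gap at most $\epsilon$ can be found deterministically in space $O(T\log^2T)$, where $T=\epsilon^{-2}\log n$.*

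*Proof.* Take $\eta=\Theta(\epsilon)$ and $O(T)$ iterations, so that (2.1) is at most $\epsilon/2$. The program has $\Lambda=O(1)$, and we may take $s=\Theta(\log(nT))$. Hence $R=O(T\log T)$. Each row or column weight is a product of $O(T)$ factors supplied by Theorem 3.1. Keeping $O(\log T)$ bits of each factor changes the strategies by $o(\epsilon)$ or, with a suitable constant, by at most $\epsilon/10$ in $\ell_1$. The products are formed and normalized in space $O(T\log T)$. □

### 3.1. Outline of the procedure.

An average can be estimated by sampling, and samples can be replaced by neighbors in an expander. Two things go wrong. The measure concentrates on parts of $\Omega$ that are not known in advance. Also, an expander of small degree misjudges some points, and those points may later carry most of the measure.

We meet the first difficulty by splitting points as their weight grows. We meet the second by treating no estimate as final. All $T$ steps are refined simultaneously in rounds, and the decisions about splitting are refined with them. Each round uses only a constant number of values from the preceding one.

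### 3.2. Steps required to prove Theorem 3.1.

*Step* 1. Represent $\mu_k$ by a set of copies with weights in $[1,4]$, carrying a constant degree expander on each cell.

*Step* 2. Define the rounds, and show that $O(R)$ of them suffice.

*Step* 3. Evaluate the last round using $O(\log R)$ bits for each level of recursion.

## 4. Step 1: Replacing weights by copies.

*Notation.* A *rotation* on a finite set $X$ is an involution of $X\times[D]$, written $\mathrm{Rot}(x,e)=(e\cdot x,e')$. Its walk operator $(Af)(x)=D^{-1}\sum_ef(e\cdot x)$ is symmetric and doubly stochastic. Given a partition of $X$, let $J$ be the operator that averages uniformly over each cell. The rotation *mixes* the partition if it preserves cells and $\|A-J\|\le1/2$.

**LEMMA 4.1.** *For every sufficiently large constant $D$, a rotation mixing a given partition of $\Omega$ can be computed in space $O(s)$.*

*Proof.* For a cell of size $z$, take the Gabber–Galil expander [9] on $q^2$ vertices, where $z\le q^2\le4z$. Merge its vertices into $z$ groups of one to four. Edge expansion stays bounded below. Add loops to make the graph regular and lazy. By Cheeger's inequality, a constant power has $\|A-J\|\le1/10$. Repeat edges and add at most $D/10$ loops per vertex to reach degree $D$. The rotation pairs the $a$th edge from $x$ to $x'$ with the $a$th edge from $x'$ to $x$. □

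Edge-coloring such a graph gives absolute constants $d_0,c_0$ with the following property. For every $D$ there are involutions $\gamma_1,\dots,\gamma_{d_0}$ of $[D]$ such that every $u:[D]\to\mathbb R$, with mean $\bar u$, satisfies

$$\sum_e(u(e)-\bar u)^2\le c_0\sum_{a,e}(u(\gamma_ae)-u(e))^2.\tag{4.1}$$

Given a rotation on $X$ and a function $m:X\to\{1,2\}$, let

$$X'=\{(x,i,e):x\in X,\ 1\le i\le m(x),\ e\in[D]\}.$$

We use the following $d=2(d_0+2)$ involutions of $X'$, called *generators*.

- The map $\alpha$ applies $\mathrm{Rot}$ to $(x,e)$ when $i=1$, and does nothing otherwise.
- The map $\beta$ replaces $i$ by $3-i$ when $m(x)=2$, and does nothing otherwise.
- The maps $\gamma_a$ act on $e$.
- The remaining $d_0+2$ generators are the identity.

Take $D=d^\ell$, and identify $[D]$ with the words of length $\ell$ in the generators. The rotation $\mathrm{Split}(\mathrm{Rot},m)$ on $X'$ applies a word to a point and returns the reversed word.

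**LEMMA 4.2.** *There is an absolute constant $\ell$ such that, if $\mathrm{Rot}$ mixes a partition of $X$, then $\mathrm{Split}(\mathrm{Rot},m)$ mixes its lift to $X'$.*

*Proof.* The generators preserve cells, so consider one cell. For a function $f$ on it, let $\mathcal E$ be the sum of $(f(gx')-f(x'))^2$ over all generators $g$ and points $x'$. Let $u(x)$ be the mean of $f(x,1,\cdot)$. All constants below are independent of $D$.

By (4.1), $\sum_{x,e}(f(x,1,e)-u(x))^2\le c_0\mathcal E$. Using $\beta$ and $\alpha$, respectively, with the triangle inequality, we get

$$\sum_{(x,i,e)}(f(x,i,e)-u(x))^2=O(\mathcal E),\qquad\sum_{x,e}(u(e\cdot x)-u(x))^2=O(\mathcal E).$$

Since $\mathrm{Rot}$ mixes, the second sum is at least $D\sum_x(u(x)-\bar u)^2$. Each $x$ has at most $2D$ copies, so $\sum_{x'}(f(x')-\bar u)^2=O(\mathcal E)$.

Thus the average of the generators has a spectral gap bounded below by an absolute constant. It is positive semidefinite, since half the generators are the identity. Its $\ell$th power is the new walk operator, and the lemma follows for large $\ell$. □

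Fix $\ell$ large enough for both lemmas. An *address of level $k$* is an element of $\bar X_k=\Omega\times(\{1,2\}\times[D])^k$. Write $\pi$ for its first coordinate. A function on $\Omega$, or on addresses of a lower level, is regarded as a function on $\bar X_k$ by ignoring the extra coordinates.

We build sets $X_k\subseteq\bar X_k$ and weights $r_k:X_k\to[1,4]$. For each partition $\mathcal P$ in the program, we also build a rotation $\mathrm{Rot}_{k,\mathcal P}$ on $X_k$ that mixes the lift of $\mathcal P$. Start with $X_0=\Omega$, $r_0=1$, and Lemma 4.1.

Put $h_k=(3+f_k)/2$ if step $k$ reweights, and $h_k=1$ otherwise. Let $v_k=r_{k-1}h_k\in[1,8]$. Call $m_k:X_{k-1}\to\{1,2\}$ *admissible* if $m_k=1$ where $v_k<2$ and $m_k=2$ where $v_k>4$. For any admissible $m_k$, let $X_k$ be the split set, and put

$$r_k=v_k/m_k,\qquad\mathrm{Rot}_{k,\mathcal P}=\mathrm{Split}(\mathrm{Rot}_{k-1,\mathcal P},m_k).$$

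Then $r_k\in[1,4]$, and the copies of $x$ have total weight $Dr_{k-1}(x)h_k(x)$. By induction, the total weight over $\omega$ is proportional to $\mu_k(\omega)$. Therefore, on $X_{k-1}$,

$$f_k=\frac{Jp_k}{Jr_{k-1}},\qquad p_k=r_{k-1}\Phi_k(\pi,f_{j_1},\dots,f_{j_c}),\tag{4.2}$$

where $J$ averages over the lifted cells of $\mathcal P_k$. The freedom to choose $m_k$ when $2\le v_k\le4$ is essential in the next step.

## 5. Step 2: Computing all the averages at once.

**Substep 2a: The rounds.** There are rounds $t=0,\dots,N$. In each round, step $k$ has estimates $p_k,\phi_k,\psi_k,f_k,v_k,m_k,r_k$, defined on all of $\bar X_{k-1}$. It also has estimates $\mathrm{Rot}_{k,\mathcal P}$, which are rotations on all of $\bar X_k$.

The objects of level 0 are exact in every round. In round 0, the other rotations are the identity, $v_k=m_k=r_k=1$, and the remaining estimates are 0.

In the following rules, a prime denotes round $t+1$, and everything on the right belongs to round $t$. The operator $A$ is the walk operator of the round $t$ estimate of $\mathrm{Rot}_{k-1,\mathcal P_k}$.

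$$\begin{aligned}
p_k'&=r_{k-1}\Phi_k(\pi,f_{j_1},\dots,f_{j_c}),\\
\phi_k'&=p_k+A\phi_k,\qquad\psi_k'=r_{k-1}+A\psi_k,\\
f_k'&=\frac{p_k+A\phi_k-\phi_k}{\max\{1,\ r_{k-1}+A\psi_k-\psi_k\}},\\
v_k'&=r_{k-1}h_k,\qquad r_k'=v_k/m_k,\\
m_k'&=\begin{cases}2&\text{if }v_k>3+t/(2N),\\1&\text{if }v_k<3-t/(2N),\\m_k&\text{otherwise,}\end{cases}\\
\mathrm{Rot}_{k,\mathcal P}'&=\mathrm{Split}(\mathrm{Rot}_{k-1,\mathcal P},m_k).
\end{aligned}\tag{5.1}$$

Here $h_k$ is formed from the estimate of $f_k$. Numbers are computed to within $2^{-N}$ and stored with $N+O(1)$ fractional bits. We clip $p_k,f_k,v_k,r_k$ to $[-4,4]$, $[-1,1]$, $[1,8]$, $[1,4]$, respectively. Hence $|\phi_k|,|\psi_k|\le5N$ everywhere.

In the last rule, the generators are defined on all of $\bar X_k$ by the formulas of section 4. They are involutions whatever the estimates may be, so every estimated rotation is exactly reversible.

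The widening thresholds for $m_k$ serve a purpose similar to the random shifts of Saks and Zhou [23]. They do not make the decision canonical. They ensure that it changes only where two successive estimates differ noticeably.

**Substep 2b: Bounding the errors.** Superscripts now denote rounds, and symbols without superscripts denote the exact objects of section 4. To define those objects we choose $m_k=m_k^N$, whose admissibility is part of the next lemma.

The *error* of a numerical estimate at step $k$ is its distance from the exact function in $L^2$ of the uniform probability measure on $X_{k-1}$. The error of $m_k^t$ or of $\mathrm{Rot}_{k,\mathcal P}^t$ is the square root of the fraction of $X_{k-1}$ or $X_k\times[D]$, respectively, on which it is wrong. An estimate *converges with constant $E$* if its error in every round $t$ is at most $E(3/4)^t$.

**LEMMA 5.2.** *There is an absolute constant $C$ with the following property. Put $K=(\Lambda N)^C$, and suppose*

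$$K^T\big(2^s(2D)^T\big)^{1/2}(3/4)^{N-1}\le2^{-s}.\tag{5.2}$$

*Then every $m_k^N$ is admissible, and $f_k,r_k,\mathrm{Rot}_{k,\mathcal P}$ converge with constant $K^k$.*

*Proof.* We use induction on $k$. Each point of $X_j$ has between $D^{k-1-j}$ and $(2D)^{k-1-j}$ descendants in $X_{k-1}$. So lifting a function from $X_j$ to $X_{k-1}$ multiplies its norm by at most $2^{(k-1-j)/2}$. Since $K\ge2$, all earlier estimates used in step $k$ converge on $X_{k-1}$ with constant $O(K^{k-1})$.

We go through (5.1), showing that each rule multiplies the constant by $O(\Lambda N)$ at most. Errors in round 0 are $O(1)$, and rounding errors are at most $(3/4)^N$, so both can be absorbed.

*The rule for $p_k$.* It is $O(\Lambda)$-Lipschitz.

*The averages.* Suppose $p_k$, $r_{k-1}$, and $\mathrm{Rot}_{k-1,\mathcal P_k}$ converge with constant $E\ge1$. Drop the index $k$, and let $A$ be the exact walk operator. By Jensen's inequality,

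$$\|(A^t-A)\phi^t\|\le2\|\phi^t\|_\infty E(3/4)^t.$$

This holds even if the estimated rotation leaves $X_{k-1}$, because $\phi^t$ is bounded on every address. Hence on $X_{k-1}$,

$$\phi^{t+1}=p+A\phi^t+e^t,\qquad\|e^t\|=O(NE)(3/4)^t.$$

Put $\Delta^t=(I-A)\phi^t-(p-Jp)$. Since $AJ=JA=J$, we have

$$J\Delta^t=0,\qquad\Delta^{t+1}=A\Delta^t+(I-A)e^t.$$

Thus $\|\Delta^{t+1}\|\le\frac12\|\Delta^t\|+2\|e^t\|$, which gives $\|\Delta^t\|=O(NE)(3/4)^t$.

Up to rounding, the numerator in the rule for $f_k$ is $\phi^{t+1}-\phi^t=Jp-\Delta^t+e^t$. The same argument applies to $\psi$, with $r_{k-1}$ in place of $p$. Now $Jr_{k-1}\ge1$ and $|Jp|\le Jr_{k-1}$. So by (4.2), the error of the quotient is at most the sum of the two errors. The rule for $v_k$ is $O(1)$-Lipschitz.

*The decisions.* Suppose $v_k$ converges with constant $E$, and let $t\ge1$. If $m^t(x)=1$ and $m^{t+1}(x)=2$, then

$$v^{t-1}(x)\le3+\frac{t-1}{2N},\qquad v^t(x)>3+\frac t{2N}.$$

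The opposite change is symmetric. So a change requires $|v^t(x)-v^{t-1}(x)|>1/(2N)$. By Chebyshev's inequality, it occurs on a fraction $O(N^2E^2)(9/16)^t$ of $X_{k-1}$. Summing over later rounds shows that $m^t$ converges to $m^N$ with constant $O(NE)$.

We have $E\le K^k$ for large $C$, and $|X_{k-1}|\le2^s(2D)^T$. So (5.2) gives $|v^{N-1}-v|\le1/4$ at *every* point of $X_{k-1}$. The thresholds lie in $[5/2,7/2]$, and therefore $m^N$ is admissible. This defines the exact objects of level $k$.

*The weights and rotations.* Pointwise, $|v^t/m^t-v/m|\le|v^t-v|+4\cdot\mathbf 1[m^t\ne m]$, which handles $r_k$.

For a rotation, start at a uniform point of $X_k$ and follow the exact generators of a word. Every intermediate point is uniform. The estimated walk first departs from this one only where $\alpha$ meets a wrong value of $\mathrm{Rot}_{k-1,\mathcal P}$, or $\beta$ meets a wrong value of $m_k$. Each $x$ has $D$ or $2D$ copies, so a union bound over the $\ell$ generators costs a constant factor.

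There are a constant number of rules, so a large enough $C$ completes the induction. □

Condition (5.2) holds with $N=C'R$ for a large constant $C'$, because $T\log K=O(R\log C')$. It also gives $|f_k^N-f_k|\le2^{-s}$ everywhere on $X_{k-1}$. The address $(\omega,(1,1),\dots,(1,1))$ always lies in $X_{k-1}$. It remains to compute $f_k^N$ at that address.

## 6. Step 3: Evaluating the rounds.

Encode each estimate as a word of $w=O(N)$ bits. By (5.1), a value at address $x$ in round $t+1$ depends on $\pi(x)$ and on at most $C_1=O(1)$ words from round $t$. Each of these is taken at $x$, or at a neighbor of $x$ under a round $t$ rotation. The dependence is computable in space $O(N)$.

Storing those words at each level of recursion would cost $N^2$ bits. We avoid this by the method of Cook and Mertz [6], in the multilinear form described by Goldreich [13].

Choose a prime field $\mathbb F$ with $C_1w+1<|\mathbb F|=O(w)$. Let $P$ be the coordinatewise multilinear extension of the dependence, with $\pi(x)$ fixed. Its degree is less than $|\mathbb F|-1$. Therefore, for all vectors $a$ and $\tau$,

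$$P(a)=-\sum_{\lambda\in\mathbb F^*}P(\lambda\tau+a).\tag{6.1}$$

We can evaluate $P$ without recursion in space $O(w\log w)$, by summing over all Boolean arguments.

We keep one address of level $T$ and $C_1+1$ registers in $\mathbb F^w$. The following two procedures work for arbitrary register contents.

- **Move** applies a specified estimated rotation, with a given label, to the appropriate prefix of the address. It returns the new label and leaves the registers unchanged. A second call with the returned label undoes the move.
- **Add** adds a specified estimate, taken at the current address, to a specified register, or subtracts it. Everything else is left unchanged.

In round 0, and at level 0, neither procedure needs recursion.

Move in round $t+1$ applies $\ell$ generators. For $\alpha$, it calls Move in round $t$, using the label stored in the address, and overwrites that label with the one returned. For $\beta$, it needs the bit that encodes $m_k^t$. It reads one coordinate of a register, calls Add, reads the coordinate again, and subtracts the estimate back out.

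Add in round $t+1$ uses the $C_1$ registers other than its target, whose contents we call $\tau$. For each $\lambda\in\mathbb F^*$ it does the following.

1. Multiply these registers by $\lambda$.
2. Add one operand to each, by calls to Add in round $t$. For an operand at a neighbor, call Move before and after.
3. Subtract the value of $P$ on these registers from the target, or add it if the opposite sign is wanted.
4. Undo the first two operations.

By (6.1), the target changes by the required word. Recursive calls may use any register, since they restore its contents.

A suspended call stores the name of an estimate, a round number, $O(1)$ field elements, and $O(1)$ labels and counters. This is $O(\log N)$ bits, and the recursion has depth at most $N$. The address takes $O(s+T)$ bits. The registers and the shared workspace take $O(N\log N)$ bits. The total is $O(R\log R)$, which proves Theorem 3.1. □

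## 7. Solving the semidefinite program.

Consider $m\le2n^2$ constraints on unit vectors $v_1,\dots,v_n$, each of the form

$$b_e\langle v_i,v_j\rangle\le c_e,\qquad i\ne j,\quad b_e=\pm1,\quad c_e\in[-1,1],\tag{7.1}$$

where $c_e$ has $O(\log n)$ bits.

**THEOREM 7.1.** *Fix $\epsilon>0$. Given a feasible system (7.1), a deterministic algorithm using space $O(\log n\,(\log\log n)^2)$ outputs vectors $V_1,\dots,V_n$ and a set $U$ of at most $\epsilon n$ indices such that:*

1. *$|\langle V_i,V_i\rangle-1|\le\epsilon$ for every $i$;*
2. *$b_e\langle V_i,V_j\rangle\le c_e+\epsilon$ for every constraint with $i,j\notin U$.*

*The vectors are functions on $\{0,1\}^{O(\log n\log\log n)}$, with inner product $\mathbf E[V_iV_j]$. Their values have $O(\log n\log\log n)$ bits and magnitude $(\log n)^{O(1)}$.*

We may assume that $n$ is large, $m\ge1$, and $\epsilon<1$.

Matrix multiplicative weights [4] forms a new matrix exponential in each iteration, which is too much nesting for us. We use a running product instead, with one matrix multiplication per iteration and a *complex* step size. The next lemma is the reason this works. Its interpolation argument follows the idea behind the multivariate Golden–Thompson inequality of Sutter, Berta, and Tomamichel [26]; see also [10].

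**LEMMA 7.2.** *Let $M_0,\dots,M_{T-1}$ be real symmetric matrices of norm at most $L$. Let $\eta,\delta,Y>0$ satisfy $\eta L^2\le\delta$ and $\delta Y^2\ge2L$. Put*

$$F(z)=(I+z\eta M_{T-1})\cdots(I+z\eta M_0).$$

*If $Q\ge1$ and $\|F(1+\mathrm iy)\|\le Q$ for all $|y|\le Y$, then*

$$\lambda_{\max}\Big(\frac1T\sum_tM_t\Big)\le\delta+\frac{\ln Q}{\eta T}.$$

*Proof.* See Appendix 1. □

We also need a small substitute for a spherically symmetric Gaussian vector.

**LEMMA 7.3.** *There are vectors $g(\sigma)\in\mathbb Q^n$, indexed by seeds $\sigma$ of length $O(\log n\log\log n)$ and computable in space of that order, such that $\mathbf E[gg^{\top}]=I$, $|g|^2\le n^3$, and*

$$\Pr\big[|\langle a,g\rangle|>(\log n)^{11}|a|\big]\le n^{-6}\qquad\text{for every }a\in\mathbb R^n.$$

*Proof.* See Appendix 2. □

### 7.1. The iteration.

Let $\delta$ be a power of $1/4$ with $\sqrt\delta\le\epsilon/25$. Fix the constants

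$$Y=56/\delta,\quad G=25Y,\quad L=28Y,\quad\theta=\delta/G,\quad\eta=\delta/(9Y^2L^2).$$

Let $T=\Theta(\log n)$ be a power of two with $\delta\eta T\ge3\ln n$. Let $Z$ be an equally spaced grid on the segment from $1-\mathrm iY$ to $1+\mathrm iY$. Its size is the least power of four exceeding $2T^2$. Put $\rho=2\sqrt{|Z|}$ and $B=2\rho\lceil\log n\rceil^{11}$.

The state consists of a complex function $u_i(\sigma,z)$ for each $i$, where $z\in Z$, and a weight $w_e>0$ for each constraint. Initially $u_i=g_i(\sigma)$ and $w_e=1/m$. Real and imaginary parts of $u_i$ are clipped to $[-B,B]$, initially and after every update.

With expectations over uniform $\sigma$ and $z$, define

$$X_{ij}=\mathbf E\,\mathrm{Re}(\overline{u_i}u_j),\qquad d_i=\sum_{e\ni i}w_e,\qquad W_{ij}=\sum_{e\text{ on }\{i,j\}}b_ew_e,\qquad\xi_e=b_eX_{ij}-c_e.$$

Let $a_i$ be $d_i-1$ clipped to $[0,1]$. Let $H$ be the diagonal matrix with $H_{ii}$ equal to $G(X_{ii}-1)/\theta$ clipped to $[-G,G]$. Put $M=-(W+H)$. One iteration is

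$$u\leftarrow(I+z\eta M)u,\qquad w_e\leftarrow w_e\big(1+\eta(\xi_e-3a_i-3a_j)\big).\tag{7.2}$$

The matrix $H$ holds the lengths near 1, and the numbers $a_i$ keep the degrees bounded. Let $F_t(z)$ be the product of the first $t$ matrices $I+z\eta M$. These matrices do not depend on $\sigma$.

**LEMMA 7.4.** *At every time $t\le T$, we have $d_i\le3$ and $|X_{ii}-1|\le2\theta$, and every row of $F_t(z)$ has length at most $\rho$ for $z\in Z$. Moreover, in each iteration $\operatorname{tr}X$ changes by $-2\eta\langle W+H,X\rangle$, up to an error of at most $\eta\delta n$.*

*Proof.* We use induction on $t$. Since $X_{ii}\le2$, we have $|\xi_e|\le3$. If $d_i\ge2$, then $a_i=1$ and no weight at $i$ increases. Otherwise the new degree is at most $2(1+3\eta)\le3$.

The absolute row sums of $M$ are at most $L$, and $|z|\le2Y$. So the rows of $F_{t+1}(z)$ have length at most $2\rho$.

Call $\sigma$ *bad* if some real or imaginary part of some $(F_{t'}(z)g(\sigma))_i$, with $t'\le t+1$, exceeds $B$ in magnitude. By Lemma 7.3, the bad seeds have probability at most $n^{-4}$. On the other seeds no clipping has occurred, and $u=F_{t+1}(z)g$ at time $t+1$. Thus clipping changes $X_{ii}$ by $O(B^2n^{-4})$. At time 0, the same argument, with $|g|^2\le n^3$, shows that $X_{ii}=1-o(1)$, which starts the induction.

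Since $\mathrm{Re}\,z=1$, the change in $X_{ii}$ is

$$-2\eta H_{ii}X_{ii}-2\eta I_i+\mathrm{err}_i,\qquad I_i=\mathbf E\,\mathrm{Re}\big(z\,\overline{u_i}(Wu)_i\big).$$

Here $|I_i|\le12Y$ and $|\mathrm{err}_i|\le8\eta^2Y^2L^2+o(1)\le\eta\delta$.

This change has magnitude at most $5\eta G\le\theta$. It is nonpositive when $X_{ii}\ge1+\theta$, and nonnegative when $1/2\le X_{ii}\le1-\theta$. So the bound on $X_{ii}$ persists. Since $u^*Wu$ is real, $\sum_iI_i=\langle W,X\rangle$, which gives the statement about the trace.

Finally, let $\nu$ be the length of row $i$ of $F_{t+1}(z)$. Separating good seeds from bad ones gives

$$\nu^2=\mathbf E_\sigma|(F_{t+1}(z)g)_i|^2\le2|Z|+\nu^2n^3n^{-4}.$$

Hence $\nu\le\rho$. □

### 7.2. Proof of Theorem 7.1.

*The guarantee.* Let $\operatorname{avg}$ denote the average over $0\le t<T$. On the grid, $\|F_T(z)\|\le\sqrt n\rho$. Markov's inequality for polynomials says that a polynomial of degree $T$ on $[-Y,Y]$ has derivative at most $T^2/Y$ times its maximum. Every point of the segment is within $Y/(2T^2)$ of the grid, so $\|F_T\|\le2\sqrt n\rho$ on the whole segment. Lemma 7.2 now gives $\lambda_{\max}(\operatorname{avg}M)\le2\delta$.

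Let $X^*$ be the Gram matrix of a feasible solution. Then

$$-\operatorname{avg}\langle W,X^*\rangle-\operatorname{avg}\operatorname{tr}H\le2\delta n.$$

Summing the changes in trace from Lemma 7.4 gives $\operatorname{avg}\langle W+H,X\rangle\le\delta n$. Also $\langle H,X\rangle\ge\operatorname{tr}H-2\delta n$. Together these imply $\operatorname{avg}\langle W,X-X^*\rangle\le5\delta n$. Since $c_e\ge b_eX^*_{ij}$,

$$\operatorname{avg}\sum_ew_e\xi_e\le\tfrac52\delta n.\tag{7.3}$$

The total weight starts at 1 and stays positive. In each iteration it changes by $\eta(\sum_ew_e\xi_e-3\sum_ia_id_i)$, and $a_id_i\ge a_i$. So (7.3) gives

$$\sum_i\operatorname{avg}a_i\le\delta n.\tag{7.4}$$

Each $w_e$ starts at $1/m$ and ends at most 3. Taking logarithms in (7.2), and using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get

$$\operatorname{avg}\xi_e\le3\operatorname{avg}(a_i+a_j)+81\eta+\frac{\ln3m}{\eta T}\le3\operatorname{avg}(a_i+a_j)+2\delta.\tag{7.5}$$

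Let $U$ consist of the indices whose computed value of $\operatorname{avg}a_i$ exceeds $2\sqrt\delta$. The computation below has error $o(1)$, so (7.4) gives $|U|\le\sqrt\delta\,n$. For constraints avoiding $U$, (7.5) gives $\operatorname{avg}\xi_e\le20\sqrt\delta$.

Let $V_i$ be the function of $(t,\sigma,z,\pm)$ equal to $\mathrm{Re}\,u_i\pm\mathrm{Im}\,u_i$ at time $t$. These functions are bounded by $2B$ and have Gram matrix $\operatorname{avg}X$. Both assertions follow, with room for an error of $o(1)$.

*The space bound.* We write (7.2) as an averaging program. Give each constraint two opposite arcs of weight $w_e$. Give each index $m$ loops of weight $1/m$, with $b_e=0$ on loops. Let $\Omega$ consist of the triples (arc or loop, $\sigma$, $z$), weighted by the first coordinate. The initial measure is uniform.

The program maintains the real and imaginary parts of $u_{\rm tail}(\sigma,z)$ and $u_{\rm head}(\sigma,z)$. It obtains what it needs as follows.

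- Conditioning products of these functions on the arc gives $X_{ij}$, $X_{ii}$, and $X_{jj}$.
- Conditioning the indicator of loops on the tail $i$ gives $1/(1+d_i)\in[1/4,1]$.
- Conditioning $b_eu_{\rm head}$ on the tail, $\sigma$, and $z$ gives $(Wu)_i/(1+d_i)$.

Opposite arcs have equal weights, so conditioning on the head gives the corresponding quantities there. The update of $u$ is then pointwise. The update of $w_e$ is a reweighting, with factor 1 on loops.

Divide each quantity by its known bound, and clip arguments to their known ranges. All the maps then have Lipschitz constant $(\log n)^{O(1)}$. The program has length $O(\log n)$ and can be written down in space $s=O(\log n\log\log n)$. Theorem 3.1 applies with $R=O(\log n\log\log n)$. □

## 8. Derandomizing the coloring algorithm.

**THEOREM 8.1.** *Fix $\epsilon>0$. Given a 3-colorable graph on $n$ vertices, a deterministic algorithm using space $O(\log n\,(\log\log n)^2)$ properly colors all but $\epsilon n$ vertices with $O(n^{1/4+\epsilon})$ colors.*

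*Proof.* We follow Wigderson [27] for large degrees and Karger, Motwani, and Sudan [16] for small degrees. Put $\kappa=\min\{\epsilon/7,1/100\}$ and $\Delta=n^{3/4}$, and let $n$ be large.

*Large degrees.* Sample vertices pairwise independently with a probability between $4/(\kappa\Delta)$ and $8/(\kappa\Delta)$. By Chebyshev's inequality, a vertex of degree above $\Delta$ has no sampled neighbor with probability at most $\kappa/4$. By Markov's inequality, some seed gives a sample of size $O(n^{1/4})$ that misses at most $\kappa n$ such vertices. We find this seed by enumeration.

Group the other vertices of large degree by their first sampled neighbor. Each group is bipartite and can be given two fresh colors in logarithmic space [21].

*Small degrees.* The constraints $\langle v_i,v_j\rangle\le-1/2$ on edges are feasible. Apply Theorem 7.1 with accuracy $\kappa$, and discard $U$ and the vertices of large degree. Let $B'=(\log n)^{O(1)}$ bound the values of the $V_i$, and take $q=(B'\log n)^2$, rounded up to a power of four.

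Choose independent uniform points $\omega_1,\dots,\omega_q$ in the domain of the $V_i$, and independent signs $\zeta_1,\dots,\zeta_q$. Put

$$S_i=q^{-1/2}\sum_a\zeta_aV_i(\omega_a).$$

Select $i$ if $S_i\ge\tau$, where $\tau$ is a rational number with $\tau^2=(1/2+10\kappa)\ln n+O(1)$.

We use Kolmogorov's lower exponential bound [25, Theorem 5.2.2]. It states that a sum of independent centered variables with variance $V$ exceeds $x\sqrt V$ with probability $e^{-(1+o(1))x^2/2}$, if $x\to\infty$ and every summand is $o(\sqrt V/x)$ in magnitude. Since $S_i$ has variance at least $1-\kappa$, vertex $i$ is selected with probability at least $n^{-1/4-6\kappa}$.

On an edge, $S_i+S_j$ has variance at most $1+4\kappa$. By Bernstein's inequality, both endpoints are selected with probability at most $e^{-2\tau^2/(1+5\kappa)}\le n^{-1-10\kappa}$.

Each of these events is decided by a branching program that reads $q$ symbols of $w=O(\log n\log\log n)$ bits once and has $2^{O(w)}$ states. Nisan's generator [19] fools such programs with error $2^{-w}$. Its seed length and workspace are $O(w\log q)=O(\log n\,(\log\log n)^2)$.

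For a random seed, then, each remaining vertex is selected while none of its remaining neighbors is, with probability at least

$$n^{-1/4-6\kappa}-\Delta n^{-1-10\kappa}-n2^{-w}\ge\tfrac12n^{-1/4-6\kappa}.$$

Take $\Theta(n^{1/4+7\kappa})$ pairwise independent seeds. Color each vertex by the first seed for which this happens. The coloring is proper. By Chebyshev's inequality, each vertex stays uncolored with probability $o(1)$. Enumerating the pairwise independent family finds a choice that leaves at most $\kappa n$ of these vertices uncolored.

In all, at most $3\kappa n$ vertices are uncolored. □

## 9. Conclusions.

For bounded Lipschitz computations, the depth of nesting and the logarithm of the domain size contribute additively to deterministic space, up to logarithmic factors in these parameters. This remains true when the measure is reweighted adaptively.

Three questions remain. Removing the $\log\log n$ factors would put approximate minimax in logarithmic space, and would make the running time polynomial. Removing the exceptional set in Theorem 7.1 would give a complete coloring in nearly logarithmic space; repeating Theorem 8.1 on the uncolored vertices costs a further factor of $\log n$. Finally, we do not know whether a comparable bound holds for arbitrary semidefinite programs of bounded width.

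## Appendix 1. Proof of Lemma 7.2.

Fix a real unit vector $x$, and put $\varphi(z)=e^{\delta\eta Tz^2}\,x^{\top}F(z)x$. For $z=a+\mathrm iy$ with $0\le a\le1$,

$$\|I+z\eta M_t\|^2\le(1+a\eta L)^2+y^2\eta^2L^2\le e^{2a\eta L+y^2\eta^2L^2}.$$

Since $\eta L^2\le\delta$, it follows that

$$|\varphi(z)|\le\exp\big(\eta T(\delta a^2+aL-\delta y^2/2)\big).$$

So $\varphi$ is bounded on the strip, and $|\varphi|\le1$ on the line $a=0$.

On the line $a=1$ we have $|\varphi|\le Qe^{\delta\eta T}$. For $|y|\le Y$ this follows from the hypothesis. For $|y|>Y$ it follows from the displayed bound and $\delta Y^2\ge2L$.

Hadamard's three-lines theorem gives $|\varphi(a)|\le(Qe^{\delta\eta T})^a$ for $0\le a\le1$. Now $\varphi(0)=1$ and $\varphi'(0)=\eta\sum_tx^{\top}M_tx$. Comparing derivatives at $0$ proves the lemma. □

## Appendix 2. Proof of Lemma 7.3.

We use the gradual dimension reduction of Kane, Meka, and Nelson [15]. Choose $n_0\in[n,n^2)$ of the form $2^{2^r}$, and pad vectors with zeros. Put $n_j=\sqrt{n_{j-1}}$, stopping at the first index $h$ with $n_h\le(\log n)^{20}$. Then $n_h>(\log n)^{10}$ and $2^h\le2\log n$.

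Let $q_j$ be the least even integer that is at least $28\log n/\log n_j$. Let $A_j$ be an $n_{j-1}\times n_j$ matrix with $2q_j$-wise independent uniform entries $\pm n_j^{-1/2}$. Each $A_j$ needs a seed of $O(q_j\log n_j)=O(\log n)$ bits. Let $\zeta$ be a vector of $n_h$ pairwise independent signs. Use independent seeds for these objects, and let $g$ consist of the first $n$ coordinates of $A_1\cdots A_h\zeta$.

Since $\mathbf E[A_jA_j^{\top}]=I$, we have $\mathbf E[gg^{\top}]=I$. Each $g_i$ is a sum over $\prod_{j\ge1}n_j\le n_0$ paths. It is therefore computable in the stated space, and $|g_i|\le\sqrt{n_0}\le n$.

For a fixed unit vector $a$, the quantity $|A_j^{\top}a|^2-1$ is a quadratic polynomial in the signs, with mean 0 and variance at most $2/n_j$. Its $q_j$th moment is the same as under full independence. By hypercontractivity [20, Theorem 9.21], its $L^{q_j}$ norm is at most $q_j\sqrt{2/n_j}\le n_j^{-1/4}$. So it exceeds 1 with probability at most $n_j^{-q_j/4}\le n^{-7}$.

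Except with probability $hn^{-7}\le n^{-6}$, each stage thus at most doubles the squared length. In that case $|\langle a,g\rangle|\le2^{h/2}\sqrt{n_h}\le(\log n)^{11}$. □

## REFERENCES

[1] A. Ahmadinejad, J. Kelner, J. Murtagh, J. Peebles, A. Sidford, and S. Vadhan, *High-precision estimation of random walks in small space*, Proc. FOCS, 2020.

[2] Z. Allen-Zhu, Y. T. Lee, and L. Orecchia, *Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver*, Proc. SODA, 2016.

[3] I. Althöfer, *On sparse approximations to randomized strategies and convex combinations*, Linear Algebra Appl., 199 (1994).

[4] S. Arora and S. Kale, *A combinatorial, primal-dual approach to semidefinite programs*, J. ACM, 63 (2016).

[5] A. Biswas and V. Raman, *Sublinear-space approximation algorithms for Max r-SAT*, arXiv:2107.01673, 2021.

[6] J. Cook and I. Mertz, *Tree evaluation is in space O(log n · log log n)*, Proc. STOC, 2024.

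[7] L. Engebretsen, P. Indyk, and R. O'Donnell, *Derandomized dimensionality reduction with applications*, Proc. SODA, 2002.

[8] Y. Freund and R. Schapire, *Adaptive game playing using multiplicative weights*, Games Econom. Behav., 29 (1999).

[9] O. Gabber and Z. Galil, *Explicit constructions of linear-sized superconcentrators*, J. Comput. System Sci., 22 (1981).

[10] A. Garg, Y. T. Lee, Z. Song, and N. Srivastava, *A matrix expander Chernoff bound*, Proc. STOC, 2018.

[11] J. Giliberti and D. G. Harris, *Improved parallel derandomization via finite automata with applications*, arXiv:2411.18028, 2024.

[12] M. Goemans and D. Williamson, *Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming*, J. ACM, 42 (1995).

[13] O. Goldreich, *On the Cook–Mertz tree evaluation procedure*, ECCC report, 2024.

[14] R. Jain and P. Yao, *A parallel approximation algorithm for positive semidefinite programming*, Proc. FOCS, 2011.

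[15] D. Kane, R. Meka, and J. Nelson, *Almost optimal explicit Johnson–Lindenstrauss families*, Proc. RANDOM, 2011.

[16] D. Karger, R. Motwani, and M. Sudan, *Approximate graph coloring by semidefinite programming*, J. ACM, 45 (1998).

[17] R. Lipton and N. Young, *Simple strategies for large zero-sum games with applications to complexity theory*, Proc. STOC, 1994.

[18] S. Mahajan and H. Ramesh, *Derandomizing approximation algorithms based on semidefinite programming*, SIAM J. Comput., 28 (1999), pp. 1641–1663.

[19] N. Nisan, *Pseudorandom generators for space-bounded computation*, Combinatorica, 12 (1992).

[20] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[21] O. Reingold, *Undirected connectivity in log-space*, J. ACM, 55 (2008).

[22] O. Reingold, S. Vadhan, and A. Wigderson, *Entropy waves, the zig-zag graph product, and new constant-degree expanders*, Ann. of Math., 155 (2002).

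[23] M. Saks and S. Zhou, *BP$_H$SPACE(S) ⊆ DSPACE(S$^{3/2}$)*, J. Comput. System Sci., 58 (1999).

[24] D. Sivakumar, *Algorithmic derandomization via complexity theory*, Proc. STOC, 2002.

[25] W. F. Stout, *Almost Sure Convergence*, Academic Press, 1974.

[26] D. Sutter, M. Berta, and M. Tomamichel, *Multivariate trace inequalities*, Comm. Math. Phys., 352 (2017).

[27] A. Wigderson, *Improving the performance guarantee for approximate graph coloring*, J. ACM, 30 (1983).
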